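# Multiple-Play Stochastic Bandits with Shareable Arms Behind Unknown Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-play bandits with shareable arms, a learner spreads $N$ plays over $K$ arms, and each arm rewards plays only up to its own unknown capacity. We let every *set* of arms have an unknown capacity, subject only to submodularity. This covers arms that feed a common sink through an arbitrary hidden network. The system drops the overload, and the learner sees only each arm's served load multiplied by a random reward of unknown mean. When the load is finely divisible, we determine the minimax regret up to logarithmic factors. It is $\tilde\Theta(N\sqrt T)$ if the overload is dropped max-min fairly. This is the rate for two arms with known capacities, although exponentially many capacities are unknown. It is $\tilde\Theta(KN\sqrt T)$ if the overload is dropped arbitrarily, and $\tilde\Theta(\min\{1/\beta,K\}N\sqrt T)$ if every arm bears at least a $\beta$ fraction of its fair loss. One efficient algorithm attains all these rates without reconstructing the network. Without submodularity, even fair dropping leaves a polynomial dependence on $K$.

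## 1 Introduction

In a multi-armed bandit (Lai & Robbins, 1985), a learner repeatedly chooses among $K$ arms with unknown mean rewards. The multiple-play version (Anantharam et al., 1987) gives her $N$ plays in each time slot. Wang, Xie and Lui (2022a) allowed several plays to share an arm: $a_k$ plays on arm $k$ earn $\min\{a_k,m_k\}X_k$, where both the capacity $m_k$ and the mean of the per-load reward $X_k$ are unknown. Their central question was how much it costs not to know the capacities.

Their model gives each arm a private capacity, but capacities in the motivating systems are often joint. Base stations share backhaul links, edge servers share switches, and transmitters interfere at a common receiver. A play sent to one arm can then displace a better play on another arm. The learner usually does not know which arms are coupled.

We study *multiple-play bandits with shared bottlenecks* (`MP-MAB-SB`). Every set $S$ of arms can serve at most $r(S)$ plays, where $r$ is an unknown submodular function. The learner offers a load vector $a$, the system serves a maximal feasible vector $y\le a$, and arm $k$ returns $y_kX_k$. The served load is never observed, so a low reward may come from a poor arm or from congestion.

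To state the results, call the system *$\beta$-fair* if each arm loses at least $\beta$ times the load it would lose under max-min fair sharing. Thus $\beta=1$ is fair sharing, which includes private capacities, and $\beta=0$ allows any dropping rule. Put
$$\kappa:=\min\{1/\beta,\,K\}.$$
Our upper bound holds for all $N$ when plays are divisible. For $N\ge 12K\sqrt T$ it uses only whole plays and matches our lower bound. The table gives the rates in that regime, each capped at $NT$.

| Capacity region | Dropping rule | Minimax regret |
|---|---|---|
| known | irrelevant | $\tilde\Theta(N\sqrt T)$ (classical) |
| unknown, submodular | max-min fair | $\tilde\Theta(N\sqrt T)$ |
| unknown, submodular | $\beta$-fair | $\tilde\Theta(\kappa N\sqrt T)$ |
| unknown, submodular | arbitrary | $\tilde\Theta(KN\sqrt T)$ |
| unknown packing polytope | max-min fair | $\Omega(N\sqrt{KT})$ |

We first prove that finding an $\varepsilon N$-optimal allocation takes $\Omega(\kappa^2/\varepsilon^2)$ slots, even with only one shared link. The regret lower bounds follow from the same construction. (Section 4)

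We then design a test that locates the saturated arms by offering a small overload. (Section 5)

The main difficulty is to explore cheaply. The optimal allocation depends on the capacity of the best $k$ arms for every $k$. Rounding the means to accuracy $\varepsilon$ leaves $1/\varepsilon$ such capacities. Measuring each for $1/\varepsilon^2$ slots leads to regret $NT^{2/3}$, even if each slot costs only $\varepsilon N$. Our algorithm, `CoarseStart`, commits plays in stages and ranks the arms *more coarsely* as fewer plays remain. Under fair sharing it finds an $\varepsilon N$-optimal allocation with total regret $\tilde O(N/\varepsilon)$, the cost of one such measurement. (Section 6)

Finally, we prove that its regret is $O(\kappa N\sqrt T\log^{5/2}(KT))$. (Section 7)

## 2 Related Works

Shareable arms were introduced by Wang et al. (2022a), who proved instance-dependent bounds. Other papers treat decentralized players (Wang et al., 2022b) and scarce capacity (Li et al., 2025). Related allocation problems include dark pools (Agarwal et al., 2010), jobs with unknown resource needs (Lattimore et al., 2014), and divisible resources with linear rewards (Chen & Li, 2023). In all of them, an arm's reward depends only on the load offered to that arm.

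Polymatroid semi-bandits (Kveton et al., 2014) have joint constraints and unknown means, but the polymatroid is given to the learner. Learning-NUM (Fu & Modiano, 2020) concerns unknown utility functions. Oki & Sakaue (2024) obtain $T^{2/3}$ regret for unknown M$^\natural$-concave rewards, and bandit convex optimization has regret $\tilde O(K^{3/2}\sqrt T)$ for bounded concave rewards (Bakhtiari et al., 2026). Both bounds are polynomial in $K$. Our expected reward also need not be concave in the offered load. We know of no earlier regret bound for an unknown polymatroid under this feedback.

We borrow several ideas. Comparing a safe action with an overloaded one follows the individual and united explorations of Wang et al. (2022a). Doubling a load until loss appears is TCP's slow start (Jacobson, 1988). Our second test uses simultaneous perturbation (Spall, 1992). Scaled and thresholded greedy algorithms appear in Hochbaum (1994) and Badanidiyuru & Vondrák (2014). Like Oki & Sakaue (2024), we track the best value still reachable from a partial solution. The new ingredients are the coarsening schedule and the two-mark probe of Section 6.

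## 3 Model Formulation

Let $K\ge2$. For $v\in\mathbb R_+^K$ and $S\subseteq[K]$, write $v(S)=\sum_{k\in S}v_k$, $|v|=v([K])$ and $\bar S=[K]\setminus S$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. The all-ones vector is $\mathbf 1$, and $e_k$ is the $k$th unit vector.

The *capacity function* $r:2^{[K]}\to\mathbb R_+$ is nondecreasing and submodular, with $r(\emptyset)=0$. It defines the polymatroid
$$P=\{y\in\mathbb R_+^K:\ y(S)\le r(S)\text{ for all }S\}.$$
We assume $\mathbf 1\in P$, which extends the condition $m_k\ge1$. Private capacities give $r(S)=\sum_{k\in S}m_k$. Other examples are the maximum flow from sources $S$ to a sink (Megiddo, 1974) and the capacity region of a Gaussian multiple-access channel (Tse & Hanly, 1998).

In slot $t\le T$ the learner offers $a_t\in\mathbb R_+^K$ with $|a_t|\le N$. Unlike in Wang et al. (2022a), plays may be split or left idle, and $N$ may exceed $K$. The system serves a maximal vector $y_t$ of $\{y\in P:y\le a_t\}$. All such vectors have the same total (Edmonds, 1970):
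$$|y_t|=\rho(a_t),\qquad \rho(v):=\min_{S\subseteq[K]}\{r(S)+v(\bar S)\}.\tag{1}$$
In particular, an offer in $P$ is served in full.

The *max-min fair* outcome $y^{\rm fair}(a)$ is given by progressive filling (Bertsekas & Gallager, 1992). Serve $\theta a_k$ on every arm as $\theta$ grows from $0$ to $1$, and freeze an arm as soon as its load cannot be raised within $P$.

**Definition 3.1.** For $\beta\in[0,1]$, the system is *$\beta$-fair* if $a_t-y_t\ge\beta\,(a_t-y^{\rm fair}(a_t))$ coordinatewise in every slot.

Subject to this, the system may choose $y_t$ adversarially from $a_t$ and the past. A fresh vector $X_t\in[0,1]^K$ is then drawn from a fixed distribution with mean $\mu$. Its coordinates may be dependent. The learner earns and observes
$$R_{k,t}=y_{k,t}X_{k,t},\qquad k\in[K].$$
She knows $K,N,T,\beta$, but not $r$, the reward distribution or the dropping rule. Her regret is
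$$\mathrm{Reg}(T)=\sum_{t\le T}\big(f^*-\langle\mu,y_t\rangle\big),\qquad f^*=\max\{\langle\mu,y\rangle:y\in P,\ |y|\le N\}.$$
Each summand is called the *gap* of that slot.

With divisible plays, the unit matters only through the assumption $\mathbf 1\in P$. The condition $N\ge12K\sqrt T$ therefore says that only a small part of the budget is known in advance to be servable.

## 4 Fundamental Limits of `MP-MAB-SB`

### 4.1 Sample Complexity Lower Bound

An unfair system can hide which arms cause congestion by charging the loss to one large arm. The learner must then decode $K-1$ bits from that arm's noisy reward.

**Theorem 4.1 (Sample Complexity Minimax Lower Bound).** *Let $\beta\in[0,1]$ and $N\ge12K\sqrt T$. There is a finite family of $\beta$-fair instances with independent arms that has the following property. Any action chosen by any learner after at most $T$ slots has expected gap, averaged over the family, at least*
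$$\frac N{5000}\min\{1,\kappa/\sqrt T\}.$$
*If $N$ is an integer, the capacities and optimal actions are integral.*

*Proof.* **Step 1: reduce the task to guessing bits.** Put
$$b=\Big\lfloor\frac N{12K}\min\{1,\kappa/\sqrt T\}\Big\rfloor\ge1,\qquad c=N-Kb,\qquad\gamma=b/N.$$
For $\sigma\in\{0,1\}^{K-1}$, let
$$P_\sigma=\Big\{y\ge0:\ y_k\le b\ \ (k<K),\quad y_K+\sum_{k<K}\sigma_ky_k\le c\Big\}.\tag{2}$$
This is a tree network in which arm $k$ shares a link with arm $K$ exactly when $\sigma_k=1$. So $P_\sigma$ is a polymatroid, and it contains $\mathbf 1$. Let $W_1,\dots,W_K$ be independent $\mathrm{Beta}(3,3)$ variables. Set $X_K=W_K$, and $X_k=W_k/2$ for $k<K$.

Write $\bar a_k=\min\{a_k,b\}$. The *priority* outcome serves $\bar a_k$ on each arm $k<K$ and $\min\{a_K,c-\sum_k\sigma_k\bar a_k\}$ on arm $K$. Our system serves $\beta$ times the fair outcome plus $1-\beta$ times the priority outcome. This vector has total $\rho(a)$ and is $\beta$-fair.

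To describe the fair outcome, let
$$F_\sigma(\theta)=\theta a_K+\sum_{k<K}\sigma_k\min\{\theta a_k,b\}.$$
Let $\theta_\sigma$ be the first $\theta\le1$ with $F_\sigma(\theta)=c$, or $1$ if there is none. Fair sharing serves $\theta_\sigma a_K$ on arm $K$. On arm $k<K$ it serves $\min\{\theta_\sigma a_k,b\}$ if $\sigma_k=1$, and $\bar a_k$ otherwise. Since $F_\sigma(\theta)\le\theta N$, we have $\theta_\sigma\ge1-K\gamma\ge11/12$. Hence $\frac{11}{12}\bar a_k\le y_k\le\bar a_k$ for $k<K$.

The optimum puts $c$ on arm $K$ and $b$ on each arm with $\sigma_k=0$. By (2),
$$f^*-\langle\mu,y\rangle\ge\frac14\sum_{k<K}\big[\sigma_ky_k+(1-\sigma_k)(b-y_k)\big].\tag{3}$$
Read an action as guessing $\sigma_k=1$ exactly when $a_k\le b/2$. Each wrong guess contributes at least $b/16$ to (3).

**Step 2: bound the effect of one bit.** Fix $a$ and flip $\sigma_j$. Let $\ell_k$ be the absolute change in $\log y_k$, with $\ell_k=0$ if $a_k=0$.

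If $a_K\le N-2Kb$, the shared link is never full and every $\ell_k$ is zero. Otherwise $a_K\ge5N/6$. The flip changes $F_\sigma$ by at most $b$, and $F_\sigma$ has slope at least $a_K$. So $\theta_\sigma$ changes by at most $b/a_K$, and $\log\theta_\sigma$ by at most $1.4\gamma$. We obtain three bounds.

- The load $y_K\ge3N/4$ changes by at most $b$, so $\ell_K\le2\gamma$.
- For $k\ne j,K$, the load $y_k$ changes by at most $1.4\beta\gamma\bar a_k$, so $\ell_k\le2\beta\gamma$.
- The load $y_j$ changes by at most $\beta K\gamma\bar a_j$, so $\ell_j\le2\beta K\gamma$.

Since $K/\kappa=\max\{1,\beta K\}$, every action satisfies
$$\sum_k\ell_k^2\le12\gamma^2(K/\kappa)^2\le\frac1{12T}.\tag{4}$$

**Step 3: apply Le Cam's inequality to each bit.** The square root of the density of $\log W_k$ is $\psi(u)=\sqrt{30}\,(e^{3u/2}-e^{5u/2})$ for $u\le0$, and zero for $u>0$. It is absolutely continuous, with $\int(\psi')^2=15/4$. The Hellinger affinity between the two laws of $R_k$ is therefore
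$$1-\tfrac12\|\psi(\cdot+\ell_k)-\psi\|_2^2\ge1-2\ell_k^2.$$
By independence and (4), one slot has affinity at least $1-1/(6T)$, whatever the action. Integrating the slots out from last to first shows that the two transcripts have affinity at least $5/6$.

The two error probabilities of any test sum to at least half the squared affinity (Tsybakov, 2008, Chapter 2). For uniform $\sigma$, each guess is thus wrong with probability at least $1/6$. The expected gap is at least
$$\frac{(K-1)b}{96}\ge\frac N{4608}\min\{1,\kappa/\sqrt T\}.\qquad\square$$

### 4.2 Regret Lower Bound

Applying Theorem 4.1 to the action of each slot gives the following bound.

**Theorem 4.2 (Regret Lower Bound).** *For $N\ge12K\sqrt T$, every learner has $\mathbb E[\mathrm{Reg}(T)]\ge\frac N{5000}\min\{T,\kappa\sqrt T\}$ on some $\beta$-fair instance.*

A small change to the construction shows that fairness alone does not remove the dependence on $K$.

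**Theorem 4.3 (Regret Without Submodularity).** *Suppose $P$ may be any packing polytope containing $\mathbf 1$, and the system serves $y^{\rm fair}(a_t)$. For $N\ge12K\sqrt T$, every learner has $\mathbb E[\mathrm{Reg}(T)]\ge\frac N{5000}\min\{T,\sqrt{KT}\}$ on some instance.*

*Proof.* Replace $\kappa$ by $\sqrt K$ in the definition of $b$. In (2) and $F_\sigma$, replace the coefficient $\sigma_k$ by $\max\{\sigma_k,1/4\}$. Now $y_k=\min\{\theta_\sigma a_k,b\}$ for every $k<K$. In (3), the terms with $\sigma_k=0$ have weight $1/8$ instead of $1/4$, so a wrong guess still costs at least $b/16$.

The bounds on $\theta_\sigma$ are unchanged, and each $\ell_k$ is at most the change in $\log\theta_\sigma$. Hence $\sum_k\ell_k^2\le4K\gamma^2\le1/(12T)$. Apply Step 3 and sum over slots. $\square$

## 5 Learning Saturated Arms

Our algorithm never estimates $r(S)$. It only asks which arms can still increase the total served load. This section's proofs are in Appendix B.

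Call arm $k$ *saturated at $v$* if $\rho(v+ue_k)=\rho(v)$ for all $u>0$, and *free at $v$* otherwise. Let $\infty_H$ be the vector equal to $r([K])$ on $H$ and zero elsewhere. By (1),
$$\rho(v+\infty_H)=\min_{S\supseteq H}\{r(S)+v(\bar S)\},$$
which does not depend on $v_H$. So $\infty_H$ acts as an unlimited load on $H$.

**Lemma 5.1 (Saturation).** *For vectors $0\le v\le v'$ and $u\ge0$,*
$$0\le\rho(v'+u)-\rho(v')\le\rho(v+u)-\rho(v)\le|u|.\tag{5}$$
*Moreover:*

- *(a) An arm saturated at $v$ is saturated at $v'$.*
- *(b) If $u$ is supported on arms saturated at $v$, then $\rho(v+u)=\rho(v)$.*
- *(c) If $u$ is supported on arms free at $v+u$, then $\rho(v+u)=\rho(v)+|u|$.*
- *(d) If all of $H$ is saturated at $v$ and $k$ is free at $v$, then $k$ is free at $v+\infty_H$.*
- *(e) Suppose $a$ is offered and $y$ is served. If $k$ is free at $a$, then $y_k=a_k$. If $k$ is saturated at $v$ and $a\ge(1+h)v$ with $0<h\le1$, then $y_k\le(1-\beta h/2)a_k$.*

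Throughout, set
$$\Lambda=200+2\log(KT),\qquad\delta=\min\{1,N/(K\sqrt T)\}.$$
All offered loads will be multiples of $\delta$.

A *state* consists of a committed load $x$, a number $D$ of undecided plays, and estimates $w\in[0,1]^K$ with intended accuracy $\varepsilon$. Write $H_\tau=\{k:w_k>\tau\}$. The state is *valid* if:

- **(V1)** $x\in P$, $x\ge\delta\mathbf 1$ and $|x|+D\le N$;
- **(V2)** $\|w-\mu\|_\infty\le\varepsilon$;
- **(V3)** $\rho(x+\infty_H)\ge r(H)+x(\bar H)-K\delta$ for every $H=H_\tau$ with $\tau\in\{\frac12,\frac14,\dots\}$.

Condition (V3) stops the system from hiding losses on arms whose rewards are too small to measure.

Given a state, define
$$h=\frac D{1000N},\qquad\eta=\frac h{100\kappa},\qquad d=\delta\Big\lceil\frac D{1000K\delta}\Big\rceil,$$
and the *inflation map*
$$I(v)=\begin{cases}v+\delta\lceil hv/\delta\rceil&\text{if }\beta\ge1/K,\\[2pt] v+d\,\mathbf 1_{\{k:\,v_k>x_k\}}&\text{if }\beta<1/K,\end{cases}$$
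where the ceiling is coordinatewise. The vector $I(v)-v$ is nonnegative and nondecreasing in $v$. If $K\delta\le\eta N$ and $|v|\le N$, then
$$Kd\le D/500,\qquad|I(v)-v|\le D/500.\tag{6}$$

The procedure $\mathrm{Test}_\tau(v,A)$ returns a subset of $A$. With $n=\lceil8\Lambda/(\tau\eta^2)\rceil$, it first offers $x$ for $n$ slots and records the average $\tilde\mu_k$ of $R_k/x_k$. It then spends $n$ more slots as follows.

**Loss test ($\beta\ge1/K$).** Offer $a=I(v)$. Return the arms $k\in A$ for which the average of $R_k/a_k$ is at least $(1-25\eta)\tilde\mu_k$.

**Throughput test ($\beta<1/K$).** In each slot, draw independent fair bits $\xi_k$ for $k\in A$, set the other coordinates of $\xi$ to zero, and offer $v+d\xi$. Compute $Z=\sum_{j\in H_\tau}R_j/\tilde\mu_j$, omitting terms with $\tilde\mu_j=0$. Return the arms $k\in A$ for which the average of $2(2\xi_k-1)Z$ is at least $d/2$.

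A test is *correct* if every returned arm is free at $v$ and every other arm of $A$ is saturated at $I(v)$.

**Theorem 5.2 (Test's Sample Complexity Upper Bound).** *Suppose the state is valid and $K\delta\le\eta N$. Let $\tau\in[2\varepsilon,1/2]$ be a power of two, $A\subseteq H_\tau$, $v\ge x$ and $|I(v)|\le N$. For the throughput test, suppose also that $A\subseteq\{k:v_k>x_k\}\subseteq H_\tau$. Then $\mathrm{Test}_\tau(v,A)$ uses $O(\Lambda\kappa^2N^2/(\tau D^2))$ slots and is correct with probability at least $1-4Ke^{-\Lambda}$.*

## 6 The Coarsening Slow Start Algorithm

The algorithm builds its allocation in *sweeps*. Each sweep groups the arms into blocks of similar estimated reward, visits the blocks from best to worst, and decides a constant fraction of the remaining plays.

### 6.1 Slow Start with Two Marks

Within a block, each arm doubles its probe load $z_k$ until it is known to be saturated at $I(x+z)$. The probes stay in place while later blocks are examined, so the better arms remain saturated.

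Each arm also keeps a second mark $s_k$. This is its largest probe at which it was certified free at the *inflated* point $I(x+z)$. At that point all better blocks are saturated, so committing $s_k$ takes no capacity from them. Inflation hides some spare capacity, but we will show that this loss is incurred only once per sweep, however many blocks there are.

### 6.2 Coarsening the Blocks

With $D$ plays undecided, a slot has gap $O(D)$. Ignoring logarithms and small means, a test therefore costs regret $\kappa^2N^2/D$, which grows as $D$ shrinks.

However, misordering $D$ plays within blocks of width $\omega$ loses only $\omega D$. We can therefore take $\omega\approx\varepsilon N/D$, which leaves about $D/(\varepsilon N)$ blocks. Every sweep then costs about $\kappa^2N/\varepsilon$, whatever the value of $D$.

### 6.3 The Detail of `CoarseStart`

**Algorithm 1: `CoarseStart`** (stopped after $T$ slots)

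Initialize $w\gets0$. For phases $p=0,1,2,\dots$:

1. Set $\varepsilon\gets2^{-p}$, $x\gets\delta\mathbf 1$ and $D\gets N-K\delta$.
2. While $D>\Lambda\varepsilon N$, set $(x,D)\gets\mathrm{Sweep}(x,D)$.
3. *Exploit:* offer $x$ for $\lceil\Lambda^3\kappa^2/\varepsilon^2\rceil$ slots. Set $w_k$ to the average of $R_k/x_k$ over these slots.

**Procedure $\mathrm{Sweep}(x,D)$**

1. Let $\omega$ be the smallest power of two with $\omega\ge2\varepsilon N/D$. Set $z\gets0$ and $s\gets0$.
2. For $j=1/\omega-1,\dots,1$:
   - Set $A\gets B_j:=\{k:j\omega<w_k\le(j+1)\omega\}$ and $u\gets d$. Let $\tau$ be the largest power of two with $\tau\le j\omega$.
   - While $A\ne\emptyset$, perform the following *step*:
     - Set $z_k\gets u$ for all $k\in A$.
     - *Marking test:* set $s_k\gets u$ for all $k\in\mathrm{Test}_\tau(I(x+z),A)$.
     - *Continuation test:* set $A\gets\mathrm{Test}_\tau(x+z,A)$.
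     - *Early exit:* if $|z|\ge D/8$, return $(x+s,\,D-|s|)$.
     - Set $u\gets2u$.
3. Return $(x+s,\,D/2)$.

The algorithm needs $O(K)$ arithmetic operations per slot and one sort per phase. If $N\ge K\sqrt T$, then $\delta=1$ and it offers only whole plays.

## 7 Regret Analysis of `CoarseStart`

**Theorem 7.1 (Regret Upper Bound).** *There is an absolute constant $C$ such that, on every $\beta$-fair instance, with probability at least $1-1/T$,*
$$\mathrm{Reg}(T)\le C\kappa N\sqrt T\,\Lambda^{5/2}.$$
*On the same event, the last exploited vector lies in $P$ and has gap at most $C\kappa N\Lambda^{5/2}/\sqrt T$. The expected regret is at most $C\kappa N\sqrt T\Lambda^{5/2}+N$.*

*Proof sketch.* Appendix C has the full proof.

**Step 1: analyze one sweep.** If its tests are correct, a sweep keeps $x$ feasible and multiplies $D$ by at most $0.98$. It lowers the best value reachable from $(x,D)$ by at most $8\varepsilon N$.

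**Step 2: bound the gap of every slot.** With high probability, all states are valid. A phase has $O(\Lambda)$ sweeps, so a testing slot has gap $O(D)$ and an exploiting slot has gap $O(\Lambda\varepsilon N)$.

**Step 3: add up the costs.** A phase costs $O(\Lambda^4\kappa^2N/\varepsilon)$. The sum is dominated by the last phase, where $\varepsilon=\Omega(\Lambda^{3/2}\kappa/\sqrt T)$. $\square$

Together with Section 4, this determines both rates.

**Corollary 7.2.** *For $K\ge2$, $\beta\in[0,1]$ and integers $N\ge12K\sqrt T$, the minimax regret of `MP-MAB-SB`, with divisible or whole plays, is*
$$\tilde\Theta\big(N\min\{T,\ \min\{1/\beta,K\}\sqrt T\}\big).$$
*The minimax expected gap of an allocation recommended after $T$ slots is $\tilde\Theta(N\min\{1,\kappa/\sqrt T\})$. In both cases the upper and lower bounds differ by a factor $O(\log^{5/2}(KT))$.*

## 8 Conclusion

For finely divisible load, the worst-case price of unknown submodular capacities is set by how the system drops its overload. Under fair sharing, a hidden network costs only logarithmic factors. Under arbitrary dropping, a single shared link costs a factor $K$, and no polymatroid costs more, up to logarithms.

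Our results are worst-case bounds with unoptimized constants, and we report no experiments. They do not cover few indivisible plays, the regime of the instance-dependent bounds of Wang et al. (2022a). That regime and adaptation to an unknown $\beta$ remain open.

## A The Appendix Overview

Appendix B proves the results of Section 5, and Appendix C proves Theorem 7.1. Besides (1) and Hoeffding's inequality, we use two standard results.

**Greedy formula** (Edmonds, 1970; Fujishige, 2005). For $x\in P$ and $D\ge0$, the set $\{z\ge0:x+z\in P,\ |z|\le D\}$ is a polymatroid. Its rank function is $\min\{D,q_x(\cdot)\}$, where $q_x(H)=\rho(x+\infty_H)-|x|$. For $w\in[0,1]^K$, the maximum of $\langle w,x+z\rangle$ over this set is
$$V(x,D)=\langle w,x\rangle+\int_0^1\min\{D,q_x(H_\tau)\}\,d\tau.\tag{7}$$

**Freedman's inequality** (Freedman, 1975). Let $Y_1,\dots,Y_n$ be adapted, with $|Y_i|\le M$ and $\mathbb E[Y_i^2\mid\text{past}]\le Q$. Then
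$$\mathbb P\Big(\Big|\frac1n\sum_i\big(Y_i-\mathbb E[Y_i\mid\text{past}]\big)\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{n\lambda^2}{2Q+2M\lambda}\Big).\tag{8}$$

## B Proofs for Learning Saturated Arms

### B.1 Proof of Lemma 5.1

The outer inequalities of (5) follow from (1). For the middle one, let $S$ attain $\rho(v+u)$ and let $S'$ attain $\rho(v')$. Bound $\rho(v'+u)$ using $S\cup S'$, and bound $\rho(v)$ using $S\cap S'$. Submodularity and a coordinatewise comparison give
$$\rho(v'+u)+\rho(v)\le r(S)+r(S')+(v+u)(\bar S)+v'(\bar S')=\rho(v+u)+\rho(v').$$

Part (a) follows from (5). Part (b) follows from (a) by adding the coordinates of $u$ one at a time.

By (1), $\rho$ has slope one and then slope zero along each coordinate. So if $k$ is free at the end of an increase of coordinate $k$, the slope was one throughout. Adding coordinates one at a time and using (a) proves (c).

For (d), freeness and (b) give, for some scalar $u>0$,
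$$\rho(v+\infty_H+ue_k)\ge\rho(v+ue_k)>\rho(v)=\rho(v+\infty_H).$$

For (e), first let $k$ be free at $a$ and put $u=a_k-y_k$. Then (c) gives $\rho(a)=|y|\le\rho(a-ue_k)=\rho(a)-u$, so $u=0$.

Next let $k$ be saturated at $v\le\theta a$, where $\theta=1/(1+h)$. At time $\theta$, progressive filling holds a maximal vector of $P$ below $\theta a$, whose total is $\rho(\theta a)$. If coordinate $k$ could still be raised within $P$, then $k$ would be free at $\theta a$, contradicting (a). So $k$ is already frozen, and its fair loss is at least $(1-\theta)a_k\ge ha_k/2$. Definition 3.1 completes the proof. $\square$

### B.2 Proof of Theorem 5.2

The number of slots is $2n$. By (V2), $\mu_k\ge\tau/2$ for all $k\in H:=H_\tau$. By (V1), the offer $x$ is served in full. Apply (8) with $M=1$, $Q=\mu_k$ and $\lambda=\eta\mu_k$. Except with probability $2Ke^{-\Lambda}$,
$$|\tilde\mu_k-\mu_k|\le\eta\mu_k\qquad\text{for all }k\in H.$$
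Condition on this event.

**Loss test.** Here $\beta h/2=50\eta$. By Lemma 5.1(e), the conditional mean of $R_k/a_k$ equals $\mu_k$ if $k$ is free at $I(v)$. It is at most $(1-50\eta)\mu_k$ if $k$ is saturated at $v$.

The same application of (8) bounds the sampling error by $\eta\mu_k$ for all $k\in A$, except with probability $2Ke^{-\Lambda}$. In the first case the average is at least $(1-\eta)\mu_k$, so $k$ is returned. In the second it is at most $(1-49\eta)\mu_k$, so $k$ is not returned. Hence the test is correct.

**Throughput test.** Here $\kappa=K$, so $K\delta\le\eta N\le d/100$. Every offer $a=v+d\xi\le I(v)$ agrees with $x$ outside $H$. By (5) and (V3),
$$\rho(a)-\rho(a_H)\ge\rho(x+\infty_H)-r(H)\ge x(\bar H)-K\delta.$$
We also have $|y|=\rho(a)$, $y(\bar H)\le x(\bar H)$ and $y(H)\le\rho(a_H)$. Therefore, however the system drops the overload,
$$0\le y(H)-\big(\rho(a)-x(\bar H)\big)\le K\delta.$$

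Given the past, $\xi$ and $y$, the mean of $Z$ is $\sum_{j\in H}y_j\mu_j/\tilde\mu_j$, which is within $2\eta N$ of $y(H)$. Let $Y=2(2\xi_k-1)Z$. Its mean given the past is then within $2(2\eta N+K\delta)\le0.06d$ of
$$G_k=\mathbb E[\rho(v+d\xi)\mid\xi_k=1]-\mathbb E[\rho(v+d\xi)\mid\xi_k=0].$$
By Lemma 5.1(a)–(c), $G_k=0$ if $k$ is saturated at $v$, and $G_k=d$ if $k$ is free at $I(v)$.

Finally, $0\le Z\le4N/\tau$, and the conditional mean of $Z$ is at most $2N$. Apply (8) with $M=8N/\tau$, $Q=32N^2/\tau$ and $\lambda=25\eta N\le d/4$. The failure probability for each arm is at most $2e^{-n\tau\eta^2}\le2e^{-\Lambda}$. Outside these events every average is within $0.31d$ of $G_k$, so the test is correct. $\square$

## C Proof of the Regret Upper Bound (Theorem 7.1)

**Step 1: analyze one sweep.**

**Lemma C.1.** *Run a sweep with $|x|+D\le N$, $K\delta\le\eta N$ and $D>\Lambda\varepsilon N$. Then $s\le z$ and $|z|\le D/4$. Each block takes at most $\log_2(500K)$ steps, and each offer $a$ satisfies $a\ge x$ and $|a-x|\le D/2$.*

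*If also $x\in P$ and all tests are correct, the output $(x+s,D')$ satisfies:*

- *(i) $\rho(x+s+\infty_H)=\rho(x+\infty_H)+s(\bar H)$ for $H=H_{j\omega}$ and $1\le j\le1/\omega$. In particular, $x+s\in P$.*
- *(ii) $D'\le0.98D$.*
- *(iii) $V(x+s,D')\ge V(x,D)-8\varepsilon N$.*

*Proof.* Clearly $s\le z$. A step starts with $|z|<D/8$ and adds at most $\max\{|z|,Kd\}$, so $|z|\le D/4$. Probes start at $d\ge D/(1000K)$ and double, which bounds the number of steps. Every offer lies between $x$ and $I(I(x+z))$, so (6) bounds $|a-x|$.

Number the steps $i=1,\dots,m$. Let $v^i$ be the value of $x+z$ during the tests of step $i$, with $v^0=x$. Put $g=I(I(v^m))-v^m$. By (6) and the monotonicity of $I(v)-v$,
$$|g|\le D/250,\qquad I(v^i)\le I(I(v^i))\le v^i+g\quad\text{for all }i.\tag{9}$$

*Proof of (i).* Let $s^i$ be the restriction of the final $s$ to the arms last marked at step $i$. Then $s=\sum_is^i$ and $x+s^1+\dots+s^i\le v^i$. Every arm in the support of $s^i$ is free at $I(v^i)$.

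Consider a step $i$ in a block outside $H$. Every arm of $H$ failed a continuation test at an earlier step, so it is saturated at $I(v^i)$. By Lemma 5.1(d), the arms in the support of $s^i$ are free at $I(v^i)+\infty_H$. They are therefore free at the smaller vector $x+s^1+\dots+s^i+\infty_H$. By Lemma 5.1(c), adding $s^i$ raises $\rho(\,\cdot+\infty_H)$ by exactly $|s^i|$.

Steps in blocks inside $H$ do not change this quantity. Summing over steps proves the identity. For $H=H_1=\emptyset$ it reads $\rho(x+s)=|x+s|$, so $x+s\in P$.

*Proof of (ii).* If the sweep does not exit early, then $D'=D/2$. Otherwise $|z|\ge D/8$, and we bound $\rho(x+z)$ from both sides.

Let $z_k^-$ be the last probe at which $k$ passed a continuation test, or zero if there is none. Then $z_k\le2z_k^-+d$. An arm passing this test at step $i$ is free at $v^i$. The argument for (i) with $H=\emptyset$ therefore gives $x+z^-\in P$, and hence
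$$\rho(x+z)\ge|x|+(|z|-Kd)/2.$$

Let $s_k^+$ be the probe at which $k$ first failed a marking test, or its final probe if it never failed. Then $s_k^+\le2s_k+d$. By (9), from that failure onward $k$ is saturated at $v^i+g$.

Now follow $\rho(v^i+g)$ as $i$ grows. By Lemma 5.1(b), increases on arms that have already failed contribute nothing. All other increases have total size $|s^+|$. Thus
$$\rho(x+z)\le\rho(v^m+g)\le\rho(x+g)+|s^+|\le|x|+|g|+2|s|+Kd.$$
Combining the two bounds gives $2|s|\ge D/16-\frac32Kd-|g|\ge0.055D$. Hence $D'=D-|s|\le0.98D$.

*Proof of (iii).* Fix $1\le j<1/\omega$ and $\tau\in[j\omega,(j+1)\omega)$. Put $H=H_{j\omega}$, so that $H\setminus B_j\subseteq H_\tau\subseteq H$. We claim that
$$s(H)+\min\{D',q_{x+s}(H_\tau)\}\ge\min\{D,q_x(H_\tau)\}.\tag{10}$$

First, (5) and (i) give
$$\rho(x+s+\infty_{H_\tau})\ge\rho(x+s_{\bar H}+\infty_{H_\tau})\ge\rho(x+\infty_{H_\tau})+s(\bar H).$$
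Subtracting $|x|+|s|$ shows that $s(H)+q_{x+s}(H_\tau)\ge q_x(H_\tau)$.

Second, if the sweep exited early in a block inside $H$, then $s(H)+D'=D$. Otherwise every block of $H$ was completed, so all of $H$ is saturated at $v^m+g$. In that case Lemma 5.1(b) gives
$$q_x(H_\tau)\le\rho(v^m+g)-|x|\le|z|+|g|\le D/2\le D'.$$
These two observations prove (10).

Now use (7), together with $\langle w,s\rangle=\int_0^1s(H_\tau)\,d\tau$ and $s(H_\tau)\ge s(H)-s(B_j)$. By (10), thresholds $\tau\ge\omega$ lose at most $\omega\sum_js(B_j)\le\omega D$ in total. Thresholds $\tau<\omega$ lose at most $\omega D$. Since $\omega<4\varepsilon N/D$, this proves (iii). $\square$

**Step 2: bound the gap of every slot.**

Phase $0$ has no sweeps. If a phase $p\ge1$ starts, the preceding exploitation fitted within $T$ slots, so
$$\varepsilon=2^{-p}\ge\frac{\Lambda^{3/2}\kappa}{2\sqrt T}.\tag{11}$$
Thus $K\delta\le\varepsilon N$ and $\log(1/\varepsilon)\le\Lambda/4$ in every phase. Every sweep also satisfies
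$$\eta N=\frac D{10^5\kappa}\ge\frac{\Lambda^{5/2}N}{2\cdot10^5\sqrt T}\ge K\delta.$$
The first part of Lemma C.1 therefore always applies. In particular, $|x|+D\le N$ is preserved and every offer respects the budget, even after an incorrect test.

Call it an *error* if a test is incorrect, or if an exploitation ends with $\|w-\mu\|_\infty>\varepsilon/2$. Until the first error, every state is valid.

- (V1) holds at the start of each phase and is preserved by Lemma C.1(i).
- (V2) is trivial in phase $0$. Afterwards it follows from the preceding exploitation.
- (V3) holds for $x=\delta\mathbf 1$. If $\tau\ge\omega$, then $\tau$ is a multiple of $\omega$, and Lemma C.1(i) shows that a sweep raises both sides equally. If $\tau<\omega$, then $s$ is supported on $H_\tau$ and neither side changes.

While block $j$ is examined, $z$ is supported on $H_{j\omega}\subseteq H_\tau$ and is positive on $A$. Also $\tau\ge\omega\ge2\varepsilon$. For the throughput test, inflation does not change the support of $v-x$. So Theorem 5.2 applies to every test up to the first error.

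By Hoeffding's inequality, exploiting a vector in $P$ produces an error with probability at most $2Ke^{-\Lambda}$. At most $T$ tests and exploitations are started. An error therefore occurs with probability at most $4KTe^{-\Lambda}\le1/T$. Assume from now on that none occurs.

By Lemma C.1(ii), a phase has at most $1+50\log(1/\varepsilon)\le13\Lambda$ sweeps. By (7), it starts with $V(x,D)\ge V(0,N)-K\delta$. We also have
$$V(0,N)\ge f^*-\varepsilon N,\qquad\langle\mu,x\rangle\ge V(x,D)-D-\varepsilon N.$$
Lemma C.1(iii) then gives, throughout the phase,
$$f^*-\langle\mu,x\rangle\le D+105\Lambda\varepsilon N.$$

An exploiting slot thus has gap at most $106\Lambda\varepsilon N$. In a testing slot we have $a\ge x$ and $|y|=\rho(a)\ge|x|$, so
$$\langle\mu,y\rangle\ge\langle\mu,a\rangle-|a-y|\ge\langle\mu,x\rangle-|a-x|.$$
Since $D>\Lambda\varepsilon N$ during a sweep, such a slot has gap at most $107D$.

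**Step 3: add up the costs.**

Block $j$ uses $O(\Lambda)$ tests, each with $\tau>j\omega/2$. A sweep therefore lasts
$$O\Big(\sum_{1\le j<1/\omega}\frac{\Lambda^2\kappa^2N^2}{j\omega D^2}\Big)=O\Big(\frac{\Lambda^3\kappa^2N}{\varepsilon D}\Big)\tag{12}$$
slots and has regret $O(\Lambda^3\kappa^2N/\varepsilon)$. The sweeps of one phase cost $O(\Lambda^4\kappa^2N/\varepsilon)$ in total, and its exploitation has the same bound.

These bounds double from one phase to the next. If the last phase has $p\ge1$, then (11) bounds their sum by $O(\kappa N\sqrt T\Lambda^{5/2})$. If only phase $0$ is reached, then $T\le2\Lambda^3\kappa^2$, and the trivial bound $NT$ suffices. The error event adds at most $N$ to the expected regret.

Finally, $D$ decreases geometrically within a phase, so (12) shows that a whole phase lasts $O(\Lambda^3\kappa^2/\varepsilon^2)$ slots. Let $p$ be the last phase whose exploitation starts. Time runs out before phase $p+1$ ends, so $2^{-p}=O(\Lambda^{3/2}\kappa/\sqrt T)$. The vector exploited in phase $p$ lies in $P$ and has gap at most
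$$106\Lambda2^{-p}N=O(\kappa N\Lambda^{5/2}/\sqrt T).\qquad\square$$
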